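# A Gaussian Inequality for Odd Contractions and Sharp Guarantees for Box Detection on Arbitrary MIMO Channels

Claude

*Autonomous unpublished manuscript*

**Abstract—** We analyze the box detector, which arises from mismatched detection with a hypercube prior, for an arbitrary fixed channel matrix. We assume independent, equally likely $M$-PAM or $M^2$-QAM symbols and white Gaussian noise. Our main tool is a new inequality: an odd 1-Lipschitz image of a standard Gaussian vector lies in every centered ellipsoid with at least the standard Gaussian probability. We deduce that, for every system size and noise level, every quadratic measure of the box detector's error is stochastically dominated by that of zero forcing after a genie has cancelled each real symbol with probability $1/M$. This gives an explicit bound on the error rate of each real symbol. In the worst case over channels, the bound is sharp even for the individually optimal detector. For any cancellation probability above $1/M$, there are channels on which genie-aided zero forcing is reliable and no unaided detector is.

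## I. Introduction

Consider the multiple-input multiple-output (MIMO) system $\mathbf y=\mathbf H\mathbf s_0+\mathbf n$, where $\mathbf H\in\mathbb R^{M_R\times M_T}$ is known to the receiver. The entries of $\mathbf s_0$ are independent and uniform on the $M$-PAM constellation $\mathcal O=\{-\alpha,-\alpha+2,\dots,\alpha\}$, with $\alpha=M-1\ge1$. The noise $\mathbf n\sim\mathcal N(\mathbf 0,N_0\mathbf I)$, $N_0>0$, is independent of $\mathbf s_0$. Complex $M^2$-QAM systems take this form after the usual real-valued decomposition. We call each real entry of $\mathbf s_0$ a user.

The individually optimal (IO) detector minimizes each user's error probability, but is in general too costly. Jeon, Maleki, and Studer [1], [2] proposed to run message passing with a deliberately mismatched prior, uniform on the hypercube $[-\alpha,\alpha]^{M_T}$. With the variance parameter sent to zero, their algorithm matches the box (BOX) detector [3], [4], which computes

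$$\hat{\mathbf s}=\arg\min_{\|\mathbf s\|_\infty\le\alpha}\|\mathbf y-\mathbf H\mathbf s\| \tag{1}$$

and rounds each entry to $\mathcal O$. If (1) has several solutions, we take the lexicographically smallest. They also identified the minimum recovery threshold $\beta^{\min}=(1-1/M)^{-1}$ for the system ratio $\beta=M_T/M_R$.

These results hold for i.i.d. Gaussian channels in the large-system limit. A receiver, however, faces one finite matrix, which may be correlated, line-of-sight, or rank deficient. We ask what the hypercube prior guarantees for that matrix, and whether any detector can guarantee more.

### A. Contributions

We first prove that odd contractions of Gaussian noise increase the probability of every centered ellipsoid (Theorem 1). The proof combines the Borsuk–Ulam theorem, the Rice formula, and a double counting over orthonormal pairs.

We then show that, for random data, the error of BOX is distributed as a mixture of linear images of such contractions. It follows that BOX dominates zero forcing (ZF) with a random $1/M$ fraction of the users cancelled. The domination holds on every channel, at every noise level, and for every quadratic error criterion (Theorem 6). It includes an explicit error-rate bound for each user (Corollary 7).

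Finally, we show that no detector can guarantee a larger fraction on all channels (Theorem 9). The number $1/M$ behind the threshold of [1] is thus the exact worst-case value of knowing the constellation, measured in cancelled users.

### B. Relevant prior art

For i.i.d. Gaussian channels, Thrampoulidis, Xu, and Hassibi [5] derived the asymptotic symbol error rate of BOX, and Hu and Lu [6] found a Poisson law for the number of errors. Asymptotic results on convex estimators extend to certain nearly deterministic matrices [7] and to rotationally invariant ones [8]. For noiseless systems, sign-symmetry arguments give the recovery threshold for matrices in general position [9], [10]. Our Lemma 5 is a noisy counterpart of these arguments. It rests on the classical additivity of nearest-point maps under unions and intersections of convex sets [11]. For comparison, linear MMSE detection, which corresponds to a Gaussian prior, does not always have a lower error rate than ZF [12].

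Several special cases of Theorem 1 are known:

- For linear maps, it follows from Anderson's inequality [13].
- For slabs, it follows from Gaussian isoperimetry [14].
- For Euclidean balls with a suitably chosen center, it follows from Gromov's waist theorem [15].
- When the image measure is even and has a log-concave density relative to the Gaussian, it is Hargé's correlation inequality for ellipsoids [16], which Royen [17] extended to all symmetric convex sets.

Counting zeros of odd maps on random great spheres is a known idea in the theory of waists; see [18]. We have not found the statement for general ellipsoids and general odd contractions in the literature. This generality matters here, because projections onto convex sets put mass on faces and do not produce log-concave measures.

### C. Notation

Norms are Euclidean unless indicated, $\mathbf h_\ell$ is the $\ell$th column of $\mathbf H$, and $\dagger$ denotes the pseudoinverse. The vector $\mathbf g_k$ is standard Gaussian in $\mathbb R^k$, and $Q$ is the standard Gaussian tail function. We write $X\le_{\rm st}Y$ if $\mathbb P(X\le t)\ge\mathbb P(Y\le t)$ for all $t$. A map $\mathsf F$ is an *odd contraction* if it is 1-Lipschitz and $\mathsf F(-\mathbf x)=-\mathsf F(\mathbf x)$. Integrals over spheres use surface measure.

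## II. Odd Contractions of Gaussian Noise

### A. The ellipsoid inequality

**Theorem 1.** *Let $\mathsf F:\mathbb R^m\to\mathbb R^k$ be an odd contraction. For every matrix $\mathbf B$ with $k$ columns,*

$$\|\mathbf B\,\mathsf F(\mathbf g_m)\|\le_{\rm st}\|\mathbf B\,\mathbf g_k\|. \tag{2}$$

There is no relation between $m$ and $k$, and no constant is lost. Both large deviations and small-ball probabilities are covered.

Oddness cannot be weakened to a zero mean. Take $\mathsf F(x)=\max\{x,0\}-c$ with $c=(2\pi)^{-1/2}$. For $0<t<c$ we have $\mathbb P(|\mathsf F(g_1)|\le t)=\mathbb P(|g_1-c|\le t)<\mathbb P(|g_1|\le t)$.

### B. Counting zeros

Let $\mathsf F:\mathbb R^m\to\mathbb R^k$ be a smooth odd contraction. Fix $\varepsilon>0$ and put $\kappa=\sqrt{1+\varepsilon^2}$. Let $f$ be the density of $\mathsf F(\mathbf g_m)+\varepsilon\mathbf g_k$, with independent summands, and let $f_0$ be the density of $\kappa\mathbf g_k$.

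For a linear map $\mathbf L$ into $\mathbb R^k$ and a $k$-dimensional subspace $W$ of its Euclidean domain, define

$$D_{\mathbf L}(W)=\mathbb E\,|\det(\kappa\boldsymbol\Gamma-\mathbf L\mathbf U)|.$$

Here $\boldsymbol\Gamma$ is a $k\times k$ matrix of independent standard Gaussians, and the columns of $\mathbf U$ form an orthonormal basis of $W$. By orthogonal invariance of $\boldsymbol\Gamma$, the choice of basis does not matter. The following lemma is proved in Appendix A.

**Lemma 2.** *Let $V$ be a $(k+1)$-dimensional Euclidean space with unit sphere $S(V)$, and let $\mathbf L:V\to\mathbb R^k$ be linear. Then*

$$\int_{S(V)}f(\mathbf L\boldsymbol\theta)\,D_{\mathbf L}(V\cap\boldsymbol\theta^\perp)\,d\boldsymbol\theta\ \ge\ 2, \tag{3}$$

$$\int_{S(V)}f_0(\mathbf L\boldsymbol\theta)\,D_{\mathbf L}(V\cap\boldsymbol\theta^\perp)\,d\boldsymbol\theta\ =\ 2. \tag{4}$$

### C. Double counting

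The weight $D_{\mathbf L}$ is not constant, so Lemma 2 does not directly bound a probability. We remove the weight by adding one dimension and using (3) and (4) on the same integral.

*Proof of Theorem 1.* The case $\mathbf B=\mathbf 0$ is trivial. Otherwise, composing $\mathsf F$ with the orthogonal projection onto the row space of $\mathbf B$ reduces the claim to an invertible $k\times k$ matrix $\mathbf B$. It then suffices to show that $\mathbb P(\mathsf F(\mathbf g_m)\in E)\ge\mathbb P(\mathbf g_k\in E)$ for $E=\{\mathbf x:\|\mathbf B\mathbf x\|\le t\}$ and $t>0$.

Assume first that $\mathsf F$ is smooth, and define $f$ and $f_0$ as above. Let $\mathbf P:\mathbb R^{k+2}\to\mathbb R^k$ keep the first $k$ coordinates, and put $\mathbf L=t\mathbf B^{-1}\mathbf P$. The map $\mathbf P$ sends the uniform distribution on $S^{k+1}$ to the uniform distribution on the unit ball of $\mathbb R^k$ (Archimedes' theorem). Hence there is a constant $c_E>0$ such that every density $u$ satisfies

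$$\int_{S^{k+1}}u(\mathbf L\boldsymbol\theta)\,d\boldsymbol\theta=c_E\int_E u(\mathbf x)\,d\mathbf x. \tag{5}$$

Consider the integral

$$I=\int_{S^{k+1}}\int_{S(\boldsymbol\theta^\perp)}f(\mathbf L\boldsymbol\theta)\,f_0(\mathbf L\boldsymbol\omega)\,D_{\mathbf L}\big(\{\boldsymbol\theta,\boldsymbol\omega\}^\perp\big)\,d\boldsymbol\omega\,d\boldsymbol\theta.$$

For fixed $\boldsymbol\theta$, apply (4) with $V=\boldsymbol\theta^\perp$. Together with (5), this gives $I=2c_E\int_E f$.

The measure on orthonormal pairs $(\boldsymbol\theta,\boldsymbol\omega)$ is the unique orthogonally invariant measure of its total mass. It is therefore unchanged when the two vectors are exchanged. So we may instead fix $\boldsymbol\omega$ and integrate over $\boldsymbol\theta\in S(\boldsymbol\omega^\perp)$. Applying (3) with $V=\boldsymbol\omega^\perp$ and then (5) gives $I\ge2c_E\int_E f_0$. We conclude that

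$$\mathbb P\big(\mathsf F(\mathbf g_m)+\varepsilon\mathbf g_k\in E\big)\ge\mathbb P(\kappa\mathbf g_k\in E). \tag{6}$$

For a general odd contraction, apply (6) to $\mathsf F_\varepsilon(\mathbf x)=\mathbb E\,\mathsf F(\mathbf x+\varepsilon\mathbf g_m)$. This is a smooth odd contraction within $\varepsilon\sqrt m$ of $\mathsf F$. Now let $\varepsilon\to0$. Since $E$ is closed, the limit superior of the left side of (6) is at most $\mathbb P(\mathsf F(\mathbf g_m)\in E)$. The right side tends to $\mathbb P(\mathbf g_k\in E)$. ∎

### D. Related inequalities

Theorem 1 also compares spectral norms of random matrices.

**Corollary 3.** *Let $\mathbf X\in\mathbb R^{k\times N}$ have independent columns, each an odd contraction of a standard Gaussian vector. Let $\mathbf G\in\mathbb R^{k\times N}$ have independent standard Gaussian entries. Then $\|\mathbf X\|_{\rm op}\le_{\rm st}\|\mathbf G\|_{\rm op}$.*

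*Proof.* Fix all columns but one. The event $\mathbf X\mathbf X^{\mathsf T}\preceq t^2\mathbf I$ then reads $\mathbf x\mathbf x^{\mathsf T}\preceq\mathbf S$ for the remaining column $\mathbf x$ and some symmetric $\mathbf S$. This set is a centered ellipsoid if $\mathbf S\succ\mathbf 0$, and has Gaussian measure zero otherwise. Thus replacing the columns by Gaussian ones, one at a time, never increases the probability of the event. ∎

For convex losses we use the following known comparison; see Hargé [19]. We include its short proof.

**Lemma 4.** *If $\mathsf F:\mathbb R^m\to\mathbb R^k$ is an odd contraction and $\Phi$ is convex, then $\mathbb E\,\Phi(\mathsf F(\mathbf g_m))\le\mathbb E\,\Phi(\mathbf g_k)$.*

*Proof.* Let $\mathbf w$ and $\mathbf w'$ be independent Brownian motions in $\mathbb R^m$ and $\mathbb R^k$. Since $\mathsf F(\mathbf w_1)$ is centered, the Clark–Ocone formula gives $\mathsf F(\mathbf w_1)=\int_0^1\mathbf J_t\,d\mathbf w_t$, where $\mathbf J_t=\mathbb E[\nabla\mathsf F(\mathbf w_1)\mid\mathbf w_t]$ has norm at most one. By Lévy's characterization,

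$$\mathsf F(\mathbf w_1)+\int_0^1(\mathbf I-\mathbf J_t\mathbf J_t^{\mathsf T})^{1/2}\,d\mathbf w'_t$$

is standard Gaussian. Its conditional mean given $\mathbf w$ is $\mathsf F(\mathbf w_1)$, so Jensen's inequality applies. ∎

## III. Box Detection on Arbitrary Channels

### A. Symmetrization of the constraints

The error $\mathbf e=\hat{\mathbf s}-\mathbf s_0$ minimizes $\|\mathbf n-\mathbf H\mathbf v\|$ over the shifted box $\prod_\ell[-\alpha-s_{0\ell},\,\alpha-s_{0\ell}]$. This box is in general not symmetric about the origin, so Theorem 1 does not apply to it. The next lemma, proved in Appendix B, shows that averaging over the data restores the symmetry exactly.

**Lemma 5.** *Let $a_1,\dots,a_{M_T}$ be independent and uniform on $\{0,2,\dots,2\alpha\}$. Let $\tilde{\mathbf e}$ be the lexicographically smallest minimizer of $\|\mathbf n-\mathbf H\mathbf v\|$ over the box $K_{\mathbf a}=\prod_\ell[-a_\ell,a_\ell]$. For every $\mathbf H$ and every fixed $\mathbf n$, the vectors $\mathbf e$ and $\tilde{\mathbf e}$ have the same distribution.*

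Each half-width $a_\ell$ vanishes with probability $1/M$. In that case, user $\ell$ is in effect known to the receiver.

### B. Domination of genie-aided zero forcing

Suppose a genie reveals each user independently with probability $p$, independently of the data and the noise. Let $\mathcal A$ be the set of unrevealed users, and let $\mathbf H_{\mathcal A}$ be $\mathbf H$ with the other columns set to zero. Cancelling the revealed users and applying ZF leaves the noise

$$\mathbf z=\mathbf H_{\mathcal A}^\dagger\mathbf n.$$

We measure errors by $\|\mathbf C\mathbf e\|$, where $\mathbf C$ is any matrix with $M_T$ columns. Examples are the error of one user, the error vector magnitude of one QAM symbol, and any weighted sum of squared errors over a group of users.

Call $\mathbf C$ *resolvable* for $\mathcal A$ if $\mathbf C\mathbf v=\mathbf 0$ for every $\mathbf v\in\ker\mathbf H$ supported on $\mathcal A$. The loss of genie-aided ZF is $\zeta(\mathbf C)=\|\mathbf C\mathbf z\|$ if $\mathbf C$ is resolvable, and $\zeta(\mathbf C)=\infty$ otherwise. If $\mathbf H$ has full column rank, every $\mathbf C$ is resolvable.

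**Theorem 6.** *Let $p=1/M$. For every $\mathbf H$, every $N_0>0$, and every $\mathbf C$,*

$$\|\mathbf C\mathbf e\|\le_{\rm st}\zeta(\mathbf C). \tag{7}$$

*If $\mathbf H$ has full column rank, then the following also hold.*

1. *$\|\mathbf C\mathbf e\|\le_{\rm st}\|\mathbf C\mathbf z\|\le_{\rm st}\|\mathbf C\mathbf H^\dagger\mathbf n\|$.*
2. *$\mathbb E\,\Phi(\mathbf e)\le\mathbb E\,\Phi(\mathbf z)\le\mathbb E\,\Phi(\mathbf H^\dagger\mathbf n)$ for every convex $\Phi$.*
3. *The two distribution functions in (7) differ by at most $\mathbb P(\|\mathbf z\|_\infty>2)$.*

*Proof.* By Lemma 5, we may replace $\mathbf e$ by $\tilde{\mathbf e}$, with $\mathbf a$ independent of $\mathbf n$. The set $\mathcal A=\{\ell:a_\ell>0\}$ is distributed as the set of unrevealed users for $p=1/M$. Condition on $\mathbf a$.

Let $\Pi$ be the Euclidean projection onto the compact convex set $\mathbf HK_{\mathbf a}$. This set is symmetric, so $\Pi$ is an odd contraction. Moreover, $\mathbf H\tilde{\mathbf e}=\Pi(\mathbf n)$.

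If $\mathbf C$ is not resolvable, there is nothing to prove. Otherwise, note that $\tilde{\mathbf e}-\mathbf H_{\mathcal A}^\dagger\mathbf H\tilde{\mathbf e}$ is supported on $\mathcal A$ and lies in $\ker\mathbf H$. Therefore

$$\mathbf C\tilde{\mathbf e}=\mathbf C\mathbf H_{\mathcal A}^\dagger\,\Pi(\mathbf n),\qquad \mathbf C\mathbf z=\mathbf C\mathbf H_{\mathcal A}^\dagger\,\mathbf n.$$

Apply Theorem 1 with $\mathsf F(\mathbf x)=\Pi(\sqrt{N_0}\,\mathbf x)/\sqrt{N_0}$ and $\mathbf B=\sqrt{N_0}\,\mathbf C\mathbf H_{\mathcal A}^\dagger$. Averaging over $\mathbf a$ gives (7).

Now let $\mathbf H$ have full column rank. Then $\tilde{\mathbf e}=\mathbf H_{\mathcal A}^\dagger\Pi(\mathbf n)$ and $\mathbf z=\mathbf H^\dagger\Pi_{\mathcal A}\mathbf n$, where $\Pi_{\mathcal A}$ is the orthogonal projection onto the range of $\mathbf H_{\mathcal A}$. Both projections are odd contractions. Theorem 1 therefore gives claim 1, and Lemma 4 gives claim 2.

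Finally, if $\|\mathbf z\|_\infty\le2$, then $\mathbf z\in K_{\mathbf a}$. Since $\mathbf z$ is the unique minimizer among all vectors supported on $\mathcal A$, we have $\tilde{\mathbf e}=\mathbf z$ on this event. This proves claim 3. ∎

Claim 3 shows that, for a fixed channel of full column rank, the gap in (7) is exponentially small in $1/N_0$.

### C. Error rate of each user

Let $P_\ell^{\rm IO}$ and $P_\ell^{\rm BOX}$ be the error probabilities of user $\ell$ under IO and BOX detection. Define

$$\delta_\ell=\operatorname{dist}\big(\mathbf h_\ell,\ \operatorname{span}\{\mathbf h_j:j\in\mathcal A,\ j\ne\ell\}\big)$$

and

$$P_\ell^{\rm ZF}(p)=2\Big(1-\frac1M\Big)\,\mathbb E_{\mathcal A}\Big[Q\big(\delta_\ell/\sqrt{N_0}\big)\Big].$$

This is the error probability of ZF for user $\ell$ when each *other* user is revealed with probability $p$. The case $\delta_\ell=0$ corresponds to guessing, and $p=0$ is ordinary ZF.

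**Corollary 7.** *For every $\mathbf H$, every $N_0>0$, and every user $\ell$,*

$$P_\ell^{\rm IO}\le P_\ell^{\rm BOX}\le P_\ell^{\rm ZF}(1/M)\le P_\ell^{\rm ZF}(0). \tag{8}$$

*Proof.* The first inequality holds by optimality of IO detection. The last holds because $\delta_\ell$ can only decrease when $\mathcal A$ grows.

For the middle inequality, note that BOX errs only if $|e_\ell|\ge1$. Apply (7) with $\mathbf C$ equal to the $\ell$th unit row vector. There are three cases:

- If $\ell\notin\mathcal A$, then $\zeta(\mathbf C)=0$.
- If $\ell\in\mathcal A$ and $\delta_\ell>0$, then $\zeta(\mathbf C)=|z_\ell|$ with $z_\ell\sim\mathcal N(0,N_0/\delta_\ell^2)$.
- If $\ell\in\mathcal A$ and $\delta_\ell=0$, then $\zeta(\mathbf C)=\infty$.

The event $\ell\in\mathcal A$ has probability $1-1/M$ and is independent of $\delta_\ell$. Hence $\mathbb P(\zeta(\mathbf C)\ge1)=P_\ell^{\rm ZF}(1/M)$. ∎

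This corollary uses only the rank-one case of Theorem 1. Criteria that involve several users use the full theorem.

### D. The minimum recovery threshold

The number $K$ of unrevealed interferers is binomial with parameters $M_T-1$ and $1-1/M$. It concentrates at $M_T/\beta^{\min}$. Thus $\beta<\beta^{\min}$ says that these interferers are fewer than the outputs. This explains the threshold of [1] and gives finite-size bounds for correlated channels.

**Corollary 8.** *Let the rows of $\mathbf H$ be independent $\mathcal N(\mathbf 0,\mathbf R/M_R)$ vectors with $\mathbf R\succeq r\mathbf I$, $r>0$. Then, averaged over $\mathbf H$,*

$$P_\ell^{\rm BOX}\le2\Big(1-\frac1M\Big)\,\mathbb E\,Q\Bigg(\sqrt{\frac{r\,\chi^2_{(M_R-K)_+}}{M_RN_0}}\Bigg). \tag{9}$$

*If $M_T\to\infty$ with $\beta<\beta^{\min}$ and $r$ fixed, the right side tends to*

$$2\Big(1-\frac1M\Big)\,Q\Big(\sqrt{r(1-\beta/\beta^{\min})/N_0}\Big).$$

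*Proof.* Fix $\mathcal A$ and regress $\mathbf h_\ell$ on the $K$ unrevealed interfering columns. The residual is independent of these columns and has independent $\mathcal N(0,\rho/M_R)$ entries, where $\rho\ge r$ is a Schur complement of $\mathbf R$. Hence $\delta_\ell^2$ is distributed as $\rho\,\chi^2_{(M_R-K)_+}/M_R$. Now apply (8). The limit follows from the law of large numbers. ∎

For $\mathbf R=\mathbf I$, the limit is the asymptotic bound in [5, Eq. (15)].

## IV. Optimality and Limitations

One might expect that a detector with the true prior could improve on the fraction $1/M$. The following theorem, proved in Appendix C, shows that this is impossible in the worst case over channels.

**Theorem 9.** *Fix $M\ge2$ and $N_0>0$.*

1. *For every $M_T$ and every $\eta>0$, there is an invertible $M_T\times M_T$ channel with $P_\ell^{\rm IO}\ge(1-\eta)P_\ell^{\rm ZF}(1/M)$ for all $\ell$.*
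2. *For every $p\in(1/M,1)$, there are $c>0$ and a sequence of channels such that*

$$\max_\ell P_\ell^{\rm ZF}(p)\to0\qquad\text{and}\qquad\frac1{M_T}\sum_\ell P_\ell^{\rm IO}\ge c.$$

Together, Corollary 7 and Theorem 9 give a sharp transition. If ZF is reliable when a fraction $p\le1/M$ of the users is revealed, then BOX is reliable with no genie. For $p>1/M$, the corresponding implication fails for every detector, whatever its complexity.

Our results have two limitations. First, they concern the solution of (1). We make no claim about the convergence of the message-passing algorithm of [1] on general channels.

Second, we have not been able to extend Theorem 1 from ellipsoids to all symmetric convex sets. By Caffarelli's theorem [20], a Gaussian conditioned on a symmetric convex body is an odd contraction of a Gaussian, so such an extension would contain Royen's theorem [17]. In particular, the decision region of a QAM symbol is a square, and we bound its error probability only by the sum of the two bounds (8) for its real and imaginary parts.

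## Appendix A: Proof of Lemma 2

We use the Rice formula [21, Thm. 6.2 and Prop. 6.5] in the following form. Let $\Xi:S^k\to\mathbb R^k$ be a Gaussian field, not necessarily centered, with $C^2$ paths. Suppose that $\Xi(\boldsymbol\theta)$ has a density $f_{\boldsymbol\theta}$ that is bounded uniformly in $\boldsymbol\theta$. Then the number $N$ of zeros of $\Xi$ satisfies

$$\mathbb E\,N=\int_{S^k}f_{\boldsymbol\theta}(\mathbf 0)\;\mathbb E\big[\,|\det\nabla\Xi(\boldsymbol\theta)|\ \big|\ \Xi(\boldsymbol\theta)=\mathbf 0\,\big]\,d\boldsymbol\theta. \tag{10}$$

The derivative is taken in an orthonormal basis of the tangent space. The cited statement is for open subsets of $\mathbb R^k$ and is applied in charts.

Identify $V$ with $\mathbb R^{k+1}$. Let $\mathbf G\in\mathbb R^{m\times(k+1)}$ and $\mathbf G'\in\mathbb R^{k\times(k+1)}$ be independent matrices with independent standard Gaussian entries. For $\boldsymbol\theta\in S^k$, let the columns of $\mathbf U$ be an orthonormal basis of $\boldsymbol\theta^\perp$. The four quantities $\mathbf G\boldsymbol\theta$, $\mathbf G\mathbf U$, $\mathbf G'\boldsymbol\theta$, and $\mathbf G'\mathbf U$ are independent and have independent standard Gaussian entries.

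**Proof of (4).** Consider $\Xi_0(\boldsymbol\theta)=(\kappa\mathbf G'-\mathbf L)\boldsymbol\theta$. The matrix $\kappa\mathbf G'-\mathbf L$ has rank $k$ almost surely, so $\Xi_0$ has exactly two zeros on $S^k$. The density of $\Xi_0(\boldsymbol\theta)$ at zero is $f_0(\mathbf L\boldsymbol\theta)$. Its derivative $\kappa\mathbf G'\mathbf U-\mathbf L\mathbf U$ is independent of $\Xi_0(\boldsymbol\theta)$. Hence (10) is exactly (4).

**Proof of (3).** Consider

$$\Xi(\boldsymbol\theta)=\mathsf F(\mathbf G\boldsymbol\theta)+\varepsilon\mathbf G'\boldsymbol\theta-\mathbf L\boldsymbol\theta.$$

This is a continuous odd map from $S^k$ to $\mathbb R^k$. By the Borsuk–Ulam theorem it has a zero, and hence at least two.

Given $\mathbf G$, the field is Gaussian with smooth paths, and $\Xi(\boldsymbol\theta)$ has covariance $\varepsilon^2\mathbf I$. Let $\varphi_\varepsilon$ be the density of $\varepsilon\mathbf g_k$, and put $\mathbf J=\nabla\mathsf F(\mathbf G\boldsymbol\theta)$. Applying (10) conditionally on $\mathbf G$ and then averaging yields

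$$2\le\int_{S^k}\mathbb E\Big[\varphi_\varepsilon\big(\mathbf L\boldsymbol\theta-\mathsf F(\mathbf G\boldsymbol\theta)\big)\,\big|\det(\mathbf J\mathbf G\mathbf U+\varepsilon\mathbf G'\mathbf U-\mathbf L\mathbf U)\big|\Big]\,d\boldsymbol\theta. \tag{11}$$

Now condition on $\mathbf G\boldsymbol\theta$, which fixes $\mathbf J$. The columns of $\mathbf J\mathbf G\mathbf U+\varepsilon\mathbf G'\mathbf U$ are then independent with distribution $\mathcal N(\mathbf 0,\mathbf J\mathbf J^{\mathsf T}+\varepsilon^2\mathbf I)$. Since $\mathsf F$ is a contraction, $\mathbf J\mathbf J^{\mathsf T}\preceq\mathbf I$.

Add an independent $\mathcal N(\mathbf 0,\mathbf I-\mathbf J\mathbf J^{\mathsf T})$ vector to each column in turn. The determinant is affine in each column, so by Jensen's inequality no such step decreases its expected absolute value. After the last step, the random matrix has the distribution of $\kappa\boldsymbol\Gamma$.

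The conditional expectation of the absolute determinant in (11) is therefore at most $D_{\mathbf L}(\boldsymbol\theta^\perp)$. Since $\mathbb E\,\varphi_\varepsilon(\mathbf L\boldsymbol\theta-\mathsf F(\mathbf G\boldsymbol\theta))=f(\mathbf L\boldsymbol\theta)$, we obtain (3). ∎

## Appendix B: Proof of Lemma 5

Fix $\mathbf H$ and $\mathbf n$. Order $\mathbb R^{M_T}$ totally by comparing the tuples $(\|\mathbf n-\mathbf H\mathbf v\|,v_1,\dots,v_{M_T})$ lexicographically. Every nonempty compact set $K$ has a least element $\mu(K)$. By convexity of the norm, if $\mathbf v\preceq\mathbf v'$, then every point $\mathbf v''$ of the segment between them satisfies $\mathbf v''\preceq\mathbf v'$.

Let $K_1$ and $K_2$ be nonempty compact convex sets with convex union. We claim that, as unordered pairs,

$$\{\mu(K_1),\mu(K_2)\}=\{\mu(K_1\cup K_2),\mu(K_1\cap K_2)\}. \tag{12}$$

Assume without loss of generality that $\mathbf v=\mu(K_1\cup K_2)$ lies in $K_1$, so that $\mathbf v=\mu(K_1)$. Put $\mathbf v'=\mu(K_2)$. The segment from $\mathbf v$ to $\mathbf v'$ is connected, is covered by the two closed sets, and meets both. It therefore contains a point $\mathbf v''\in K_1\cap K_2$. We have $\mathbf v''\preceq\mathbf v'$, and minimality of $\mathbf v'$ in $K_2$ forces $\mathbf v''=\mathbf v'$. Hence $\mathbf v'=\mu(K_1\cap K_2)$, which proves (12).

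The lexicographic order on vectors is translation invariant, so

$$\mathbf e=\mu\Big(\prod_\ell[-\alpha-s_{0\ell},\,\alpha-s_{0\ell}]\Big).$$

Fix a user $\ell$. Condition on the intervals of all other users and on $|s_{0\ell}|=b$. The interval of user $\ell$ is $[-\alpha-b,\alpha-b]$ or $[-\alpha+b,\alpha+b]$, with equal probability. The union and intersection of these two intervals are the symmetric intervals of half-widths $\alpha+b$ and $\alpha-b$.

By (12), the distribution of the least element is unchanged if we instead choose one of these symmetric intervals with equal probability. After averaging over $b$, the new half-width is distributed as $\alpha+s_{0\ell}$, which is uniform on $\{0,2,\dots,2\alpha\}$. The intervals remain independent across users. Repeating this step for $\ell=1,\dots,M_T$ proves the lemma. ∎

## Appendix C: Proof of Theorem 9

Put $q=1-1/M$. Both constructions use groups of $k$ users whose consecutive differences are observed.

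Given these differences, the group's symbol vector is uniform on a *chain* of $L\le M$ points of $\mathcal O^k$. Consecutive points of the chain differ by $2\cdot\mathbf 1$, where $\mathbf 1$ is the all-ones vector. Exactly $(M-1)^k$ points $\mathbf s\in\mathcal O^k$ satisfy $\mathbf s+2\cdot\mathbf 1\in\mathcal O^k$. Therefore

$$\mathbb E[1-1/L]=q^k,\qquad q^k\le\mathbb P(L\ge2)\le2q^k. \tag{13}$$

We also use the identity

$$\delta_\ell=\min\{\|\mathbf H\mathbf v\|:v_\ell=1,\ \operatorname{supp}\mathbf v\subseteq\mathcal A\cup\{\ell\}\}. \tag{14}$$

**Claim 1.** Take $k=M_T$ and $\lambda>0$, and define the invertible channel

$$\mathbf H\mathbf v=\big(\lambda(v_1-v_2),\dots,\lambda(v_{k-1}-v_k),\,v_1\big).$$

Revealing the differences exactly can only help the IO detector. What remains is $L$-PAM with spacing two, observed in noise of variance $N_0$. Deciding any one user is equivalent to deciding the point of the chain. By (13),

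$$P_\ell^{\rm IO}\ge\mathbb E[2(1-1/L)]\,Q(1/\sqrt{N_0})=2q^k\,Q(1/\sqrt{N_0}).$$

Now let $\lambda\to\infty$ in (14). If no other user is revealed, which has probability $q^{k-1}$, then $\delta_\ell\to1$. Otherwise some coordinate of $\mathbf v$ is zero, so $\delta_\ell^2\ge\lambda^2/k\to\infty$. Hence $P_\ell^{\rm ZF}(1/M)\to2q^k\,Q(1/\sqrt{N_0})$, and the claim holds for large $\lambda$.

**Claim 2.** Put $d=\lfloor(1-p)^{-k}\rfloor$. Since $q>1-p$, we have $dq^k\to\infty$ as $k\to\infty$. Fix $k$ so large that $d\ge3$ and

$$\gamma:=\tfrac12dq^k-\log_2(1+2Mdq^k)>0.$$

Note also that $(d-1)(1-p)^k<1$.

Take $d$-regular graphs with girth $g\to\infty$, which exist by [22]. Let $N$ be the number of vertices, and orient the edges arbitrarily. Place $k$ users on each edge, so that $M_T=kdN/2$. The channel has two kinds of outputs, all multiplied by a gain $\lambda$:

- For each edge, the $k-1$ consecutive differences of its symbols.
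- For each vertex, the sum of the first symbols on its outgoing edges minus the same sum on its incoming edges.

*Genie-aided ZF is reliable.* A vector in $\ker\mathbf H$ is constant on each edge and forms a circulation. By (14), $\delta_\ell=0$ therefore requires the edge of user $\ell$ to lie on a cycle whose other edges carry no revealed user. Such a cycle contains a path of $g-1$ of these other edges, starting at a fixed endpoint of the edge of user $\ell$. A union bound over these paths gives

$$\mathbb P(\delta_\ell=0)\le\big((d-1)(1-p)^k\big)^{g-1}\to0.$$

For each graph, choose $\lambda$ so large that every nonzero value of every $\delta_\ell$ exceeds $g$. Then $\max_\ell P_\ell^{\rm ZF}(p)\to0$.

*No detector is reliable.* Let $\mathcal H$ denote entropy in bits, let $\boldsymbol\Delta$ collect the differences, and let $\mathbf u$ collect the vertex sums. Given $\boldsymbol\Delta$, the edges are independent and uniform on chains of lengths $L_e$. By (13),

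$$\mathcal H(\mathbf s_0\mid\boldsymbol\Delta)=\sum_e\mathbb E\log_2L_e\ge\tfrac12dNq^k.$$

Given $\boldsymbol\Delta$, the sum at a vertex $x$ takes at most $1+\sum_{e\ni x}(L_e-1)$ values. Jensen's inequality and (13) give

$$\mathcal H(\mathbf u\mid\boldsymbol\Delta)\le N\log_2(1+2Mdq^k).$$

The observation $\mathbf y$ is a noisy function of $(\boldsymbol\Delta,\mathbf u)$. Hence, for every $\lambda$,

$$\mathcal H(\mathbf s_0\mid\mathbf y)\ge\mathcal H(\mathbf s_0\mid\boldsymbol\Delta)-\mathcal H(\mathbf u\mid\boldsymbol\Delta)\ge\gamma N=\frac{2\gamma}{kd}\,M_T.$$

Let $\bar P$ be the average of the $P_\ell^{\rm IO}$, and let $h_2$ be the binary entropy function. Fano's inequality for each user and concavity give

$$h_2(\bar P)+\bar P\log_2(M-1)\ge\frac{2\gamma}{kd}.$$

Thus $\bar P\ge c$ for a constant $c>0$ that depends only on $M$ and $p$. ∎

## References

[1] C. Jeon, A. Maleki, and C. Studer, "On the performance of mismatched data detection in large MIMO systems," arXiv:1605.02324, 2016.

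[2] C. Jeon, A. Maleki, and C. Studer, "Mismatched data detection in massive MU-MIMO," arXiv:2007.06491, 2020.

[3] P. H. Tan, L. K. Rasmussen, and T. J. Lim, "Constrained maximum-likelihood detection in CDMA," *IEEE Trans. Commun.*, vol. 49, 2001.

[4] A. Yener, R. D. Yates, and S. Ulukus, "CDMA multiuser detection: A nonlinear programming approach," *IEEE Trans. Commun.*, vol. 50, 2002.

[5] C. Thrampoulidis, W. Xu, and B. Hassibi, "Symbol error rate performance of box-relaxation decoders in massive MIMO," arXiv:1711.11215, 2017.

[6] H. Hu and Y. M. Lu, "The limiting Poisson law of massive MIMO detection with box relaxation," arXiv:2006.08416, 2020.

[7] R. Dudeja, S. Sen, and Y. M. Lu, "Spectral universality in regularized linear regression with nearly deterministic sensing matrices," *IEEE Trans. Inf. Theory*, vol. 70, 2024.

[8] B. Tan, A. Yang, and C. Rush, "Spectral dependence of convex regularization: Fundamental limits under right-rotationally invariant designs," arXiv:2608.07432, 2026.

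[9] D. L. Donoho and J. Tanner, "Counting the faces of randomly-projected hypercubes and orthants, with applications," *Discrete Comput. Geom.*, vol. 43, 2010.

[10] O. L. Mangasarian and B. Recht, "Probability of unique integer solution to a system of linear equations," *Eur. J. Oper. Res.*, vol. 214, 2011.

[11] R. Schneider, *Convex Bodies: The Brunn–Minkowski Theory*, 2nd ed. Cambridge University Press, 2014.

[12] G. V. Moustakides and H. V. Poor, "On the relative error probabilities of linear multiuser detectors," *IEEE Trans. Inf. Theory*, vol. 47, 2001.

[13] T. W. Anderson, "The integral of a symmetric unimodal function over a symmetric convex set and some probability inequalities," *Proc. Amer. Math. Soc.*, vol. 6, 1955.

[14] C. Borell, "The Brunn–Minkowski inequality in Gauss space," *Invent. Math.*, vol. 30, 1975.

[15] M. Gromov, "Isoperimetry of waists and concentration of maps," *Geom. Funct. Anal.*, vol. 13, 2003.

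[16] G. Hargé, "A particular case of correlation inequality for the Gaussian measure," *Ann. Probab.*, vol. 27, 1999.

[17] T. Royen, "A simple proof of the Gaussian correlation conjecture extended to some multivariate gamma distributions," *Far East J. Theor. Stat.*, vol. 48, 2014.

[18] L. Guth, "The waist inequality in Gromov's work," in *The Abel Prize 2008–2012*. Springer, 2014.

[19] G. Hargé, "A convex/log-concave correlation inequality for Gaussian measure and an application to abstract Wiener spaces," *Probab. Theory Relat. Fields*, vol. 130, 2004.

[20] L. A. Caffarelli, "Monotonicity properties of optimal transportation and the FKG and related inequalities," *Commun. Math. Phys.*, vol. 214, 2000.

[21] J.-M. Azaïs and M. Wschebor, *Level Sets and Extrema of Random Processes and Fields*. Wiley, 2009.

[22] P. Erdős and H. Sachs, "Reguläre Graphen gegebener Taillenweite mit minimaler Knotenzahl," *Wiss. Z. Martin-Luther-Univ. Halle-Wittenberg Math.-Natur. Reihe*, vol. 12, 1963.
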